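# Sperner Numbers and Navigation with Few Indistinguishable States

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies memoryless navigation in transition systems where only a bounded number of states can be mistaken for another state. For any fixed finite list of sizes of the non-singleton classes, implications between navigability statements are axiomatized by adding one aggregation axiom to the memoryless axioms of Deuser and Naumov. The number of premises of this axiom, less one, is $\binom{k}{\lfloor k/2\rfloor}$ for one class of $k\ge 2$ states and $\max_t 2^t\binom rt$ for $r\ge1$ pairs. For arbitrary Boolean formulae, we give a sound and complete logical system for transition systems with at most $k$ such states. For each $k\ge2$, every Modus Ponens axiomatization of this logic needs axioms with unboundedly many atoms as the language grows.

## Introduction

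A robot with good sensors can usually tell where it is. A warehouse may have thousands of recognizable locations and only two aisles that look the same. We ask which laws of navigation such a robot can rely on if it has no memory.

Deuser and Naumov (2018) write $A\rhd B$ when one strategy takes the agent from anywhere in $A$ to somewhere in $B$. They show that under perfect recall this relation is described by Armstrong's axioms: Reflexivity, Augmentation, and Transitivity. For memoryless strategies, Transitivity gives way to the much weaker Monotonicity. Their canonical system for perfect recall has no indistinguishable states, while the memoryless one has $4^n$ of them for a language with $n$ names. This leaves open what happens in between.

**Example.** Table 1 defines a system $T_1$ in which $p$ and $q$ are the only states that the agent cannot tell apart. A memoryless strategy must give the same instruction in both.

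| current state | $a$ | $b$ | $c$ | $d$ | $g$ | $p$ | $q$ |
|---|---|---|---|---|---|---|---|
| after instruction 0 | $p$ | $q$ | $p$ | $g$ | $q$ | $g$ | $q$ |
| after instruction 1 | $p$ | $q$ | $q$ | $g$ | $q$ | $p$ | $d$ |

*Table 1: Transition system $T_1$.*

With instruction 0 on the pair, the agent can achieve $\{a,c\}\rhd\{g\}$. With instruction 1, she can achieve $\{b,c\}\rhd\{g\}$ and $\{g\}\rhd\{d\}$. Yet $\{a,b\}\rhd\{g\}$ and $\{a\}\rhd\{d\}$ are both false. Thus a single pair prevents her both from merging strategies and from composing them.

**Merging Strategies.** Something survives nevertheless. Take any system with one indistinguishable pair, and three strategies with a common destination. For each strategy, record which states of the pair it leads to the destination. Two of the three records are comparable by inclusion, and we will see that those two strategies can be merged. Hence
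$$(A_0\rhd B)\wedge(A_1\rhd B)\wedge(A_2\rhd B)\to A\rhd B$$
holds whenever each element of $A$ belongs to at least two of $A_0,A_1,A_2$.

We prove that this majority principle and the three memoryless axioms generate all valid implications from a set of navigability statements to a single one. The same is true for any fixed class sizes, except that the principle has $m+1$ premises for a number $m$ that depends on the sizes (Theorem 3).

For one class of $k$ states, $m$ is the Sperner number $\binom{k}{\lfloor k/2\rfloor}$. For $r$ pairs one might expect $2^r$, but the values are $2,4,12,32,80,\dots$, the largest number of faces of one dimension in the $r$-cube. For other sizes we give bounds, and for classes of equal size we give asymptotics (Theorem 1).

**Composing Strategies.** Transitivity survives in disjunctive form. For instance, every system with one indistinguishable pair satisfies
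$$(A\rhd B)\wedge(B\rhd C)\wedge(C\rhd A)\to(A\rhd C)\vee(B\rhd A)\vee(C\rhd B).\tag{1}$$
Call a state *ambiguous* if it is indistinguishable from another state. We axiomatize all Boolean formulae valid in systems with at most $k$ ambiguous states (Theorem 5). The axiom schema has instances with arbitrarily many atoms. For $k\ge2$ this is unavoidable if Modus Ponens is the only rule (Theorem 6). Finally, in a language with $n\ge3$ names, the three memoryless axioms alone are complete exactly when $k\ge n$ (Theorem 7).

**Literature Review.** The language and the semantics are those of Deuser and Naumov (2018). The same authors recovered forms of transitivity by restricting the classes that a strategy may visit (2017) and by giving the agent bounded memory (2020). Our Lemma 2 is a state-level version of their restricted Transitivity axiom, and our Definition 10 adapts their "wormhole" states. Wang (2018) axiomatized a related modality for linear plans. To our knowledge, the logic of navigability has not been studied under a bound on the number of ambiguous states.

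For a fixed destination $B$, if $A\rhd B$ is read as $\Box\neg A$, our Aggregation axiom becomes the weak aggregation axiom of Schotch and Jennings (1980). Apostoli and Brown (1995) proved completeness of the corresponding modal logics. What is new here is that this axiom is complete for navigation, and how its arity depends on the classes.

Sperner numbers also occur as memory bounds in generalized reachability games; see Bose et al. (2026). Casanova, Fagin, and Papadimitriou (1984) ruled out axiomatizations of bounded arity for functional and inclusion dependencies taken together. Graphs with large chromatic number and no short odd cycles were used to limit axiomatizations by Hodkinson and Venema (2005), among others.

**Paper Outline.** After fixing the syntax and semantics, we estimate how many strategies can be pairwise impossible to merge. The following section axiomatizes implications. The last technical section treats the full language, and its theorems do not depend on the two sections before it.

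## Syntax and Semantics

Fix a finite nonempty set $V$ of *views*, which serve as names of classes.

**Definition 1.** An *atom* is an expression $A\rhd B$ with nonempty $A,B\subseteq V$. A *formula* is a Boolean combination of atoms.

**Definition 2.** A *transition system* $(S,\sim,*,I,\{\Delta_i\}_{i\in I})$ consists of a set of states $S$, an equivalence relation $\sim$ on $S$, a map $v\mapsto v^*$ from $V$ to $S/{\sim}$, a nonempty set of instructions $I$, and nonempty sets $\Delta_i(w)\subseteq S$ for all $i\in I$ and $w\in S$.

Systems may be infinite and nondeterministic, and some classes may have no name. The class of $w$ is $[w]$, and $\|A\|=\bigcup_{a\in A}a^*$. Instruction $i$ is *idle* at $w$ if $\Delta_i(w)=\{w\}$. In our constructions, every transition that is not specified is idle.

A *strategy* is a function $s$ from classes to instructions. The *$s$-successors* of $w$ are the elements of $\Delta_{s[w]}(w)$. An *$s$-path* is an infinite sequence of states in which each state is followed by one of its $s$-successors.

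**Definition 3.** $T\vDash A\rhd B$ if, for some strategy $s$, every $s$-path that starts in $\|A\|$ visits $\|B\|$, possibly at its first state. Boolean connectives have their usual meaning.

**Definition 4.** A system is *$k$-ambiguous* if it has at most $k$ ambiguous states. A *shape* is a tuple $\kappa=(k_1,\dots,k_r)$ of integers $k_j\ge2$, where $r\ge1$. A system *has shape* $\kappa$ if its non-singleton classes can be listed as $K_1,\dots,K_r$ with $|K_j|=k_j$.

**Definition 5.** A *goal* is a nonempty union of classes. A set $U\supseteq Z$ is a *basin* of goal $Z$ if there is a strategy $s$ such that

1. all $s$-successors of states in $U\setminus Z$ belong to $U$,
2. no $s$-path stays in $U\setminus Z$ forever.

Such a strategy is never idle on $U\setminus Z$. In a finite system, the *height* of $w\in U$ is the largest number of steps that an $s$-path from $w$ takes to reach $Z$. The $s$-successors of a state in $U\setminus Z$ have smaller height than that state.

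**Lemma 1.** $T\vDash A\rhd B$ iff some basin of $\|B\|$ contains $\|A\|$.

*Proof.* Under the strategy of a basin, every path that starts in the basin visits the goal. Conversely, for any $s$, the states from which all $s$-paths visit $\|B\|$ form a basin of $\|B\|$. ∎

**Lemma 2.** Let $U$ be a basin of $Z$, and let $U'$ be a basin of $Z'\subseteq U$. If no state of $U'\setminus U$ is indistinguishable from a state of $U$, then $U\cup U'$ is a basin of $Z$.

*Proof.* Use the strategy of $U$ on the classes that meet $U$, and the strategy of $U'$ elsewhere. On the set $U'\setminus U\subseteq U'\setminus Z'$, this is the strategy of $U'$. Hence a path starting there stays in $U'$ until it enters $U$, which it eventually does. From then on it stays in $U$ until it reaches $Z$, which it also does. ∎

## Width of a Shape

In this section we study the number that will determine the logic of implications.

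**Definition 6.** Two basins of $Z$ are *compatible* if some basin of $Z$ contains both. The *width* $h(\kappa)$ is the largest number of pairwise incompatible basins of one goal in a system of shape $\kappa$.

**Theorem 1.** For every shape $\kappa$, the width $h(\kappa)$ is at least $2$ and at most the largest coefficient of $\prod_{j}((1+x)^{k_j}-1)$. If $\kappa$ consists of $r$ copies of $k$, then

1. $h(\kappa)=\binom{k}{\lfloor k/2\rfloor}$ when $r=1$,
2. $h(\kappa)=\max_t2^t\binom rt$ when $k=2$,
3. $h(\kappa)^{1/r}\to2^k-1$ when $k$ is fixed and $r\to\infty$,
4. $h(\kappa)=(1-o(1))\binom{rk}{\lfloor rk/2\rfloor}$ when $r$ is fixed and $k\to\infty$.

The theorem follows from the next three lemmas.

A finite graded poset is *normal* if the elements covering any subset of a non-top level occupy at least as large a fraction of the next level as that subset does of its own. We use two classical facts (see Engel 1997, Chapter 4). First, no antichain in a normal poset is larger than the largest level. Second, a product of normal posets with log-concave level sizes is again normal with log-concave level sizes (Hsieh and Kleitman 1973; Harper 1974).

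**Lemma 3.** $h(\kappa)$ is at most the largest coefficient of $\prod_j((1+x)^{k_j}-1)$.

*Proof.* For a basin $U$, put $\sigma_j(U)=U\cap K_j$ if this set is nonempty, and $\sigma_j(U)=K_j$ otherwise.

Suppose that $U$ and $U'$ are basins of the same goal and $\sigma_j(U')\subseteq\sigma_j(U)$ for all $j$. Whenever $K_j$ meets $U$, we have $U'\cap K_j\subseteq\sigma_j(U')\subseteq U$. Thus $U$ and $U'$ are compatible by Lemma 2.

Pairwise incompatible basins therefore have distinct tuples $(\sigma_1,\dots,\sigma_r)$, which form an antichain in the product of the posets of nonempty subsets of $K_1,\dots,K_r$. Each factor is normal by double counting, and its level sizes $\binom{k_j}{1},\dots,\binom{k_j}{k_j}$ are log-concave. The level sizes of the product are the coefficients of the stated polynomial. ∎

Both lower bounds use systems with states $K\cup\{z\}$, where $K=K_1\cup\dots\cup K_r$, and with goal $\{z\}$.

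**Lemma 4.** Let $1\le d_1\le\dots\le d_r$. Let $\mathcal F$ be the family of sets $W\subseteq K$ for which the numbers $|W\cap K_j|$ are $d_1,\dots,d_r$ in some order. Then $h(\kappa)\ge|\mathcal F|$.

*Proof.* Assume $\mathcal F\ne\varnothing$ and take $\mathcal F$ as the set of instructions. For $p\in W\cap K_j$, put
$$\Delta_W(p)=\{z\}\cup\bigcup\{W\cap K_l : |W\cap K_l|<|W\cap K_j|\}.$$
Each set $W\cup\{z\}$ is a basin under the constant strategy $W$. To see that these basins are pairwise incompatible, it suffices to show that $|U\cap K|\le d_1+\dots+d_r$ for every basin $U$ that meets all the $K_j$.

Let $s$ be the strategy of $U$ and let $c_j=|s(K_j)\cap K_j|$. Since $s$ is not idle on $U\cap K_j$, we have $|U\cap K_j|\le c_j$. Choose $p_j\in U\cap K_j$ of least height, and sort the classes by the height of $p_j$.

Suppose $K_j$ comes $i$-th. The $s$-successors of $p_j$ are lower than $p_j$, so they meet at most $i-1$ of the classes $K_l$. By construction they meet exactly $|\{l:d_l<c_j\}|$ of them. Hence $c_j\le d_i$. Summing over the classes gives the bound. ∎

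In the next construction, the order in which states depend on one another lets the classes check that they follow matching instructions.

**Lemma 5.** If $r\ge2$ is fixed and $\kappa$ consists of $r$ copies of $k$, then $h(\kappa)\ge(1-o(1))\binom{rk}{\lfloor rk/2\rfloor}$ as $k\to\infty$.

*Proof.* Let $t=\lfloor k/4\rfloor$. Let $\mathcal F$ consist of the sets $W\subseteq K$ of size $\lfloor rk/2\rfloor$ that have at least $t$ states in each $K_j$. By Hoeffding's inequality, at most $re^{-k/8}2^{rk}$ subsets of $K$ violate the last condition. So $|\mathcal F|=(1-o(1))\binom{rk}{\lfloor rk/2\rfloor}$.

The *type* of $W$ is the vector $(|W\cap K_j|)_j$. For large $k$ we have $t!\ge k^r$, so we can assign distinct permutations of $t$ objects to the types. Fix a linear order on $K_1$. Arrange each $W\in\mathcal F$ in a list such that

- the first $rt$ entries come from $K_1,\dots,K_r,K_1,\dots,K_r,\dots$ in turn,
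- the relative order of the first $t$ entries from $K_1$ is the permutation assigned to the type of $W$.

Take $\mathcal F$ as the set of instructions. For $p\in W$, let $\Delta_W(p)$ consist of $z$ and all entries before $p$ in the list of $W$. Each $W\cup\{z\}$ is a basin. It suffices to show that $|U\cap K|\le\lfloor rk/2\rfloor$ for every basin $U$ that contains a member of $\mathcal F$.

Let $s$ be the strategy of $U$, let $W^j=s(K_j)$, and let $y_{j,i}$ be the $i$-th entry from $K_j$ in the list of $W^j$. Then $U\cap K_j$ is an initial segment of $y_{j,1},y_{j,2},\dots$ of length at least $t$, and heights strictly increase along it.

Fix $j>1$ and $i\le t$. A state $y_{1,i'}\in U$ with $i'>i$ has at least $i$ successors in $U\cap K_j$, so it is higher than $y_{j,i}$. The state $y_{j,i}$ has exactly $i$ successors in $K_1$, namely the first $i$ entries from $K_1$ in the list of $W^j$. These successors must therefore form the set $\{y_{1,1},\dots,y_{1,i}\}$.

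Since this holds for every $i\le t$, the lists of $W^j$ and $W^1$ have the same first $t$ entries from $K_1$, in the same order. Hence all the $W^j$ have the same type, and $|U\cap K|\le\sum_j|W^j\cap K_j|=|W^1|$. ∎

*Proof of Theorem 1.* The upper bound is Lemma 3. Lemma 4 with all $d_i=1$ gives $h(\kappa)\ge k_1\cdots k_r\ge2$.

For item 1, use Lemma 4 with $d_1=\lfloor k/2\rfloor$. For item 2, use it with $t$ ones and $r-t$ twos. Then $|\mathcal F|=2^t\binom rt$, and these numbers are the coefficients of $(2x+x^2)^r$.

For item 3, the $(2^k-1)^r$ sets that meet every $K_j$ split into at most $(r+1)^k$ families of the kind in Lemma 4, while Lemma 3 gives $h(\kappa)\le(2^k-1)^r$. Item 4 follows from item 1 and Lemmas 3 and 5, because each coefficient of $((1+x)^k-1)^r$ is at most the corresponding coefficient of $(1+x)^{rk}$. ∎

## Implications between Navigability Statements

In this section we determine when a set of atoms implies an atom in all systems of a given shape. Fix a shape $\kappa$ and let $m=h(\kappa)$.

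**Axioms.** Besides propositional tautologies, the logical system has four axioms:

1. Reflexivity: $A\rhd B$, where $A\subseteq B$,
2. Augmentation: $A\rhd B\to(A\cup C)\rhd(B\cup C)$,
3. Monotonicity: $A'\rhd B\to A\rhd B$, where $A\subseteq A'$,
4. $m$-Aggregation: $\bigwedge_{i=0}^m(A_i\rhd B)\to A\rhd B$, where each view in $A$ is missing from $A_i$ for at most one index $i$.

The notation $X\vdash_m\varphi$ means that $\varphi$ follows from $X$ and these axioms by Modus Ponens. Augmentation with $C=G$, followed by Monotonicity, proves
$$A\rhd B\to E\rhd G,\quad\text{where }B\subseteq G\text{ and }E\subseteq A\cup G.\tag{2}$$

**Soundness.** Only the last axiom depends on the shape.

**Theorem 2.** If $\vdash_m\varphi$, then $T\vDash\varphi$ for every system $T$ of shape $\kappa$.

*Proof.* The first three axioms hold in all systems (Deuser and Naumov 2018, Theorem 3). Suppose the premises of Aggregation hold. By Lemma 1, there are basins $U_i\supseteq\|A_i\|$ of $\|B\|$ for $0\le i\le m$. By Definition 6, $U_i$ and $U_j$ are compatible for some $i\ne j$. Since $A\subseteq A_i\cup A_j$, some basin of $\|B\|$ contains $\|A\|$. ∎

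**Completeness.** We turn a system that attains the width into a countermodel. This does not require knowing the value of $m$. The first step is to find a class on which all the incompatible basins rely.

**Lemma 6.** There are a system $T'$ of shape $\kappa$, a goal $Z$, a class $D$ disjoint from $Z$, and sets $U_0,\dots,U_m$ such that

1. $U_1,\dots,U_m$ are pairwise incompatible basins of $Z$,
2. $U_0$ is a basin of $Z\cup D$ and is not contained in any basin of $Z$,
3. each of $U_0,\dots,U_m$ meets $D$.

*Proof.* Choose $T'$, $Z$, and $U_1,\dots,U_m$ satisfying item 1 so that $Z$ has as many ambiguous states as possible. Replace each $U_i$ by a basin of $Z$ that contains it and has as many ambiguous states as possible. Item 1 remains true.

By Theorem 1, $m\ge2$. Since $U_1$ and $U_2$ are incompatible, Lemma 2 shows that $U_2\setminus Z$ has an ambiguous state. Let $s$ be the strategy of $U_2$. For $p,q\in U_2\setminus Z$, say that $p$ *leads to* $q$ if some $s$-path goes from $p$ to $q$ in one or more steps without visiting $Z$. This relation is transitive, and it is irreflexive by item 2 of Definition 5.

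There are finitely many ambiguous states, so some ambiguous $p\in U_2\setminus Z$ leads to no ambiguous state. Let $D=[p]$. This class is disjoint from $Z$, because $Z$ is a union of classes. The set
$$U'=Z\cup\{p\}\cup\{q:p\text{ leads to }q\}$$
is a basin of $Z$, and $p$ is the only ambiguous state in $U'\setminus Z$. If some $U_i$ were disjoint from $D$, then by Lemma 2 the set $U_i\cup U'$ would be a basin with more ambiguous states than $U_i$. Hence $U_1,\dots,U_m$ all meet $D$.

Each $U_i\cup D$ is a basin of $Z\cup D$. By the choice of $Z$, two of these are contained in a common basin $U_0$ of $Z\cup D$. The set $U_0$ contains $D$ and two incompatible basins of $Z$, which gives items 2 and 3. ∎

Let $S'$ be the set of states of $T'$, taken disjoint from $V$. Call the instructions of $T'$ *old*.

**Definition 7.** Let $E,G\subseteq V$ be nonempty and disjoint, with $|E|\le m$. Write $E=\{e_1,\dots,e_m\}$, allowing repetitions. The system $T(E,G)$ has states $S'\cup V$. Its classes are those of $T'$ and the singletons $v^*=\{v\}$ for $v\in V$. Its instructions act as follows:

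1. Old instructions act on $S'$ as they do in $T'$.
2. For $v\in V$, let $\Delta_{exit(v)}(w)=\{v\}$ if $w\in Z$, and also if $w\in D$ and $v\notin G$.
3. For $0\le j\le m$ and $v\in V$, let $\Delta_{enter(j)}(v)=U_j$ if $j=0$ or $v\ne e_j$.

This system has shape $\kappa$. Informally, class $D$ offers a shortcut to the views outside $G$, but an agent who takes the shortcut can no longer use $D$ to reach $G$.

**Lemma 7.** If $B\nsubseteq G$ or $E\nsubseteq A$, then $T(E,G)\vDash A\rhd B$.

*Proof.* Suppose there is $v\in B\setminus G$. Use $enter(0)$ on views, $exit(v)$ on $Z\cup D$, and the strategy of $U_0$ elsewhere. Every path from $A$ enters $U_0$, reaches $Z\cup D$, and moves to $v$.

Suppose instead that $e_j\notin A$, and take any $v\in B$. Use $enter(j)$ on views, $exit(v)$ on $Z$, and the strategy of $U_j$ elsewhere. Every path from $A$ enters $U_j$, reaches $Z$, and moves to $v$. ∎

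**Lemma 8.** $T(E,G)\nvDash E\rhd G$.

*Proof.* Let $s$ be any strategy. Let $Y$ be the set of $w\in S'$ such that every $s$-path from $w$ visits $Z$ and uses only old instructions before its first visit. Then $Y$ is a basin of $Z$ in $T'$, under any strategy that agrees with $s$ wherever $s$ is old.

Consider $w\in S'\setminus Y$, and note that $w\notin Z$. If $s[w]$ is old, then $w$ has an $s$-successor in $S'\setminus Y$, since otherwise $w\in Y$. If $s[w]$ is not old, then it is idle at $w$, unless $w\in D$ and $s(D)=exit(v)$ with $v\notin G$.

*Case I:* $s(D)=exit(v)$ with $v\notin G$. Then $Y\cap D=\varnothing$. By item 3 of Lemma 6, every $U_j$ meets $S'\setminus Y$. Put $Q=(S'\setminus Y)\cup(V\setminus G)$.

*Case II:* otherwise. By Lemma 6, the basin $Y$ does not contain $U_0$, and it contains at most one of $U_1,\dots,U_m$. Choose $j\ge1$ such that $U_i$ meets $S'\setminus Y$ for all $i\ne j$. Put $Q=(S'\setminus Y)\cup\{e_j\}$, and note that $enter(j)$ is idle at $e_j$.

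In both cases, every state of $Q$ has an $s$-successor in $Q$. The set $Q$ meets $E$ and is disjoint from $G$. Hence some $s$-path from $E$ never visits $G$. ∎

**Theorem 3.** Let $X$ be a set of atoms and let $\alpha$ be an atom. If every system of shape $\kappa$ that satisfies $X$ also satisfies $\alpha$, then $X\vdash_{h(\kappa)}\alpha$.

*Proof.* Let $\alpha$ be $E'\rhd G$ and suppose $X\nvdash_m\alpha$. Then $E'\setminus G\ne\varnothing$ by Reflexivity, and $X\nvdash_m(E'\setminus G)\rhd G$ by (2). Choose a minimal nonempty $E\subseteq E'\setminus G$ with $X\nvdash_mE\rhd G$.

If $E$ had $m+1$ distinct elements $v_0,\dots,v_m$, then Aggregation with $A_i=E\setminus\{v_i\}$ would prove $E\rhd G$. So $|E|\le m$, and $T(E,G)$ is defined.

By (2), each atom $A\rhd B$ in $X$ has $B\nsubseteq G$ or $E\nsubseteq A$. Thus $T(E,G)$ satisfies $X$ by Lemma 7. It falsifies $\alpha$ by Lemma 8, because $E\subseteq E'$. ∎

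The arity cannot be lowered once there are enough views.

**Corollary 1.** If $1\le l<h(\kappa)$ and $|V|\ge l+2$, then $l$-Aggregation fails in some system of shape $\kappa$.

*Proof.* Apply Lemmas 7 and 8 with $|E|=l+1$ and $|G|=1$, taking the $l$-element subsets of $E$ as $A_0,\dots,A_l$. ∎

## Navigation in the Full Language

In this section we axiomatize all formulae valid in $k$-ambiguous systems, for $k\ge1$. The idea is to label each atom with the ambiguous states on which its strategy relies.

**Definition 8.** A *$k$-labelling* $\ell$ of a set of atoms $\Gamma$ assigns to each atom a nonempty subset of $\{1,\dots,k\}$. An atom $E\rhd G$ is an *$\ell$-consequence* of $\Gamma$ if there are $n\ge0$ and atoms $\gamma_i=(A_i\rhd B_i)\in\Gamma$ for $0\le i\le n$ such that

1. $B_i\subseteq G\cup\bigcup_{j<i}A_j$ for each $i$,
2. $E\subseteq G\cup A_0\cup\dots\cup A_n$,
3. $\ell(\gamma_i)\subseteq\ell(\gamma_0)$ for each $i$.

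Without item 3, this is the usual way to compute consequences under Armstrong's axioms.

**Axioms.** We keep the tautologies, Reflexivity, Augmentation, and Monotonicity, and replace Aggregation by

4. $k$-Transitivity: $\bigwedge\Gamma\to\bigvee\Theta$, where $\Gamma$ and $\Theta$ are nonempty sets of atoms and, for every $k$-labelling $\ell$ of $\Gamma$, the set $\Theta$ contains an $\ell$-consequence of $\Gamma$.

Provability from these axioms by Modus Ponens is denoted by $\vdash^k$.

For $k=1$, item 3 is vacuous and we recover Armstrong's logic. Formula (1) is an instance of $2$-Transitivity: if three labels from $\{1\},\{2\},\{1,2\}$ are placed around a cycle, then one of them is contained in the next.

**Soundness.** We prove the following theorem by extracting a labelling from a system.

**Theorem 4.** If $\vdash^k\varphi$, then $T\vDash\varphi$ for every $k$-ambiguous system $T$.

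**Definition 9.** A set of atoms $\Gamma$ is *$k$-closed* if it contains all instances of Reflexivity and, for some $k$-labelling $\ell$, it contains all of its $\ell$-consequences.

**Lemma 9.** The set of atoms true in a $k$-ambiguous system is $k$-closed.

*Proof.* Give the ambiguous states distinct numbers from $\{1,\dots,k\}$. For each true atom $\gamma=(A\rhd B)$, fix a basin $U_\gamma\supseteq\|A\|$ of $\|B\|$. Let $\ell(\gamma)$ be the set of numbers of the ambiguous states in $U_\gamma$. If there are none, use the default label $\{1\}$.

Let $\gamma_0,\dots,\gamma_n$ witness that $E\rhd G$ is an $\ell$-consequence. Put $Y_0=\|G\|$ and $Y_{i+1}=Y_i\cup U_{\gamma_i}$. We show by induction that each $Y_i$ is a basin of $\|G\|$. This is clear for $Y_0$. Since $\|B_i\|\subseteq Y_i$, Lemma 2 gives the induction step unless some $p\in U_{\gamma_i}\setminus Y_i$ is indistinguishable from some $q\in Y_i$.

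Suppose that such states exist. They are distinct and ambiguous. Also $q\notin\|G\|$, because $\|G\|$ is a union of classes that omits $p$. Thus $q\in U_{\gamma_j}$ for some $j<i$, and in particular $i\ge1$. By item 3 of Definition 8, the label $\ell(\gamma_0)$ contains the numbers of both $p$ and $q$, so it is not the default label. Hence $p\in U_{\gamma_0}\subseteq Y_i$, a contradiction.

Finally, $\|E\|\subseteq Y_{n+1}$, so $E\rhd G$ is true by Lemma 1. ∎

*Proof of Theorem 4.* Only $k$-Transitivity needs checking. If all atoms of $\Gamma$ are true in $T$, restrict the labelling from Lemma 9 to $\Gamma$. The set $\Theta$ contains a consequence under this labelling, and that consequence is true. ∎

**Completeness.** Let $\Gamma$ be $k$-closed, with labelling $\ell$. We realize it in a system with only $|V|+k$ states.

**Definition 10.** The set of states of $T(\Gamma)$ is the disjoint union of $V$ and $\{1,\dots,k\}$. The classes are $\{1,\dots,k\}$ and the singletons $v^*=\{v\}$. The instructions are the atoms $\gamma=(A\rhd B)$ in $\Gamma$, and
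$$\Delta_\gamma(w)=\begin{cases}B\cup\ell(\gamma),&\text{if }w\in A,\\ B,&\text{if }w\in\ell(\gamma),\\ \{w\},&\text{otherwise.}\end{cases}$$

**Lemma 10.** An atom is true in $T(\Gamma)$ iff it belongs to $\Gamma$.

*Proof.* If $\gamma=(A\rhd B)\in\Gamma$, then the constant strategy $\gamma$ leads from $A$ to $B$ in at most two steps.

Conversely, let $E\rhd G$ be true. As $\Gamma$ contains the instances of Reflexivity, assume $E\nsubseteq G$. Let $U\supseteq E$ be a basin of $G$ under a strategy $s$. List the views in $U\setminus G$ as $v_1,\dots,v_n$ by nondecreasing height. Let $\gamma_0$ be the value of $s$ on the class $\{1,\dots,k\}$, let $\gamma_i=s[v_i]$ for $i\ge1$, and write $\gamma_i=(A_i\rhd B_i)$.

Since $s$ is not idle on $U\setminus G$, we have $v_i\in A_i$ for $i\ge1$, and every number in $U$ belongs to $\ell(\gamma_0)$. The successors of $v_i$ form the set $B_i\cup\ell(\gamma_i)$. They lie in $U$ and are lower than $v_i$. Hence
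$$B_i\subseteq G\cup\{v_1,\dots,v_{i-1}\}\quad\text{and}\quad\ell(\gamma_i)\subseteq\ell(\gamma_0).$$
Take any $p\in\ell(\gamma_1)$. Its successors form the set $B_0$. They lie in $U$ and are lower than $v_1$, so $B_0\subseteq G$. Also $E\subseteq G\cup\{v_1,\dots,v_n\}$. Therefore $E\rhd G$ is an $\ell$-consequence of $\Gamma$, and it belongs to $\Gamma$. ∎

**Theorem 5.** If $T\vDash\varphi$ for every $k$-ambiguous system $T$, then $\vdash^k\varphi$.

*Proof.* If $\varphi$ is unprovable, extend $\{\neg\varphi\}$ to a maximal consistent set $X$. Let $\Gamma$ be the set of atoms in $X$ and $\Theta$ the set of all other atoms. Then $\Gamma$ is $k$-closed: otherwise $\bigwedge\Gamma\to\bigvee\Theta$ would be an axiom inconsistent with $X$. By Lemma 10 and induction on formulae, $T(\Gamma)$ satisfies exactly the formulae in $X$. So it falsifies $\varphi$. ∎

**Corollary 2.** Let $k\ge2$ and $m=\binom{k}{\lfloor k/2\rfloor}$. A set of atoms $X$ implies an atom $\alpha$ in all $k$-ambiguous systems iff $X\vdash_m\alpha$.

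*Proof.* By Lemmas 9 and 10, every $k$-ambiguous system satisfies the same atoms as some system of shape $(k)$. Apply Theorems 1, 2, and 3. ∎

**Size of the Axioms.** For each fixed $V$ there are only finitely many atoms. The question is whether the axioms can be kept small independently of $V$, as they are in both systems of Deuser and Naumov. From now on we identify a set of atoms with the truth assignment that makes exactly those atoms true.

Given a finite graph $H$, take two views $a_u,b_u$ for each vertex $u$. For a set of edges $F$, call a set of views *small* if it is a singleton $\{b_u\}$, or a pair $\{b_u,b_v\}$ with $uv\in F$. Let $\Gamma_F$ consist of the atoms $A\rhd B$ such that either $B$ is not small, or $A\subseteq B\cup\{a_u\}$ for some $b_u\in B$.

**Lemma 11.** If $F$ contains no cycle, then $\Gamma_F$ is $2$-closed.

*Proof.* All instances of Reflexivity belong to $\Gamma_F$. Choose a colouring $c$ of the vertices by $1$ and $2$ that is proper for $F$. Label an atom $A\rhd B$ of $\Gamma_F$ by $\{1,2\}$ if $B$ is not small. Otherwise, choose $b_u\in B$ with $A\subseteq B\cup\{a_u\}$ and use the label $\{c(u)\}$.

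Let $\gamma_0,\dots,\gamma_n$ witness a consequence $E\rhd G$. If $G$ is not small, then this atom is in $\Gamma_F$. If $G$ is small, then so is $B_0\subseteq G$. Hence all the $\gamma_i$ have the same singleton label, and their chosen vertices $u_i$ have the same colour.

We show by induction that $A_i\subseteq G\cup\{a_{u_0}\}$. By Definition 8 and the induction hypothesis, $B_i\subseteq G\cup\{a_{u_0}\}$. Since $B_i$ is small, $B_i\subseteq G$. Thus $b_{u_i},b_{u_0}\in G$, and the equality of colours forces $u_i=u_0$. So $A_i\subseteq B_i\cup\{a_{u_0}\}\subseteq G\cup\{a_{u_0}\}$.

Therefore $E\subseteq G\cup\{a_{u_0}\}$, and $E\rhd G$ is in $\Gamma_F$. ∎

**Theorem 6.** Let $\mathcal C$ be the class of $k$-ambiguous systems for some $k\ge2$, or the class of systems of some shape $\kappa$. For every $N$, there are a finite set of views and a formula valid on $\mathcal C$ that cannot be derived by Modus Ponens from tautologies and formulae valid on $\mathcal C$ with at most $N$ distinct atoms.

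*Proof.* In the case of a shape, put $k=k_1+\dots+k_r$. By a theorem of Erdős (1959), there is a finite graph $H$ with chromatic number at least $2^k$ and no cycle of length at most $N$. Let $L$ be its set of edges, and let $\varphi$ be
$$\bigwedge_u\big(\{a_u\}\rhd\{b_u\}\big)\to\bigvee_{uv\in L}\big(\{a_u,a_v\}\rhd\{b_u,b_v\}\big).$$
There are only $2^k-1$ labels. So every $k$-labelling of the premises gives equal labels to the two ends of some edge, and the corresponding disjunct is a consequence. Thus $\varphi$ is an instance of $k$-Transitivity and is valid on $\mathcal C$. It is false under the assignment $\Gamma_L$.

Let $\psi$ be valid on $\mathcal C$ and have at most $N$ distinct atoms. Let $F$ consist of the edges $uv\in L$ such that $\{b_u,b_v\}$ is the right-hand side of an atom of $\psi$. Then $\Gamma_F$ and $\Gamma_L$ agree on the atoms of $\psi$. Since $|F|\le N$, the set $F$ has no cycle. By Lemmas 10 and 11, the $2$-ambiguous system $T(\Gamma_F)$ satisfies exactly the atoms in $\Gamma_F$.

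The non-singleton class of this system has no name. We can therefore give the system any shape, without changing its true atoms, by adding unreachable states to that class and to new unnamed classes. Hence $\psi$ is true under $\Gamma_F$, and so under $\Gamma_L$.

Truth under $\Gamma_L$ holds for tautologies and is preserved by Modus Ponens. Therefore $\varphi$ is not derivable. ∎

**When the New Axiom Is Redundant.** Lastly, we find the exact number of ambiguous states needed to refute everything that the three memoryless axioms do not prove.

We use Sperner's theorem (1928) with its equality case. An antichain of subsets of a $q$-element set has at most $\binom q{\lfloor q/2\rfloor}$ members. Equality holds only for the family of all subsets of size $\lfloor q/2\rfloor$ and the family of all subsets of size $\lceil q/2\rceil$.

**Theorem 7.** Let $|V|=n\ge3$. Reflexivity, Augmentation, and Monotonicity, with tautologies and Modus Ponens, prove all formulae valid in $k$-ambiguous systems iff $k\ge n$.

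*Proof.* Let $k\ge n$, and let $\Gamma$ be a truth assignment satisfying the three axioms. Number the views, and label each $A\rhd B$ in $\Gamma$ by the set of numbers of the views in $A$. In Definition 8 we then have $A_i\subseteq A_0$ for all $i$, so $B_0\subseteq G$ and $E\subseteq G\cup A_0$. By (2), the set $\Gamma$ is $k$-closed. Every unprovable formula is false under some such $\Gamma$, and hence in $T(\Gamma)$ by Lemma 10.

Now let $k<n$. Put $t=\lfloor n/2\rfloor$, so that $1\le t\le n-2$. Let $\Gamma$ be the set of atoms $A\rhd B$ with $|A\setminus B|\le t$, and let $\Theta$ be the set of all other atoms. The assignment $\Gamma$ satisfies the three axioms, so they do not prove $\bigwedge\Gamma\to\bigvee\Theta$. By Lemma 9, this formula is valid in $k$-ambiguous systems provided that $\Gamma$ is not $(n-1)$-closed.

Suppose that $\Gamma$ is $(n-1)$-closed, with labelling $\ell$. For $|A|=t$ and $g\notin A$, write $\ell(A,g)$ for the label of $A\rhd\{g\}$. We claim that
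$$\ell(A',g')\subseteq\ell(A,g)\quad\text{implies}\quad A'\subseteq A\cup\{g\}.\tag{3}$$
Indeed, let $G=\{g\}\cup(\{g'\}\setminus A)$. Then $(A\cup A')\rhd G$ is an $\ell$-consequence, so $|(A\cup A')\setminus G|\le t$. As $A$ has $t$ elements and is disjoint from $G$, we get $A'\subseteq A\cup G$. Since $g'\notin A'$, this proves (3).

For a fixed $g$, statement (3) shows that the $\binom{n-1}{t}$ labels $\ell(A,g)$ are pairwise incomparable. By Sperner's theorem, they are all the subsets of $\{1,\dots,n-1\}$ of one size $d_g$.

Choose $g$ with $d_g$ largest, and then $g'\ne g$ with $d_{g'}$ largest among the remaining views. Take a $t$-element set $A$ that avoids $g$ and $g'$. Since $d_{g'}\le d_g$, there is $A'$ with $\ell(A',g')\subseteq\ell(A,g)$.

Next choose $g''\in A'$ with $d_{g''}\le d_{g'}$. If $t\ge2$, any element of $A'\setminus\{g\}$ will do. If $t=1$, then $n=3$ and $d_v=1$ for every view $v$. There is then $A''$ with $\ell(A'',g'')\subseteq\ell(A',g')$.

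By (3), the set $A''$ is contained in the $t$-element set $(A'\cup\{g'\})\setminus\{g''\}$, so $g'\in A''$. But $\ell(A'',g'')\subseteq\ell(A,g)$ as well, so (3) gives $A''\subseteq A\cup\{g\}$. This set does not contain $g'$, a contradiction. ∎

## Conclusion

Between Armstrong's logic and the unrestricted memoryless logic lies a hierarchy governed by the number of ambiguous states. For implications between atoms, a shape matters only through its width, and one aggregation axiom captures its effect. For arbitrary formulae, systems with at most $k$ ambiguous states are described by $k$-Transitivity, and a single indistinguishable pair already rules out axioms of bounded size. We have determined the width exactly for one class and for any number of pairs. Its exact value for general shapes remains open.
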